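# Lower Bounds on the Cost of Exp/log Operations in L1-regularized Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan, Ho, and Lin (2012) explained the advantage of newGLMNET over the coordinate descent method CDN by counting exp/log operations. On $l$ dense instances with $n$ features, a CDN cycle uses order $nl$ of them, while GLMNET uses order $l$. In this paper, we show that this difference is inherent at high accuracy. We consider deterministic real-number programs in which linear operations are free, other arithmetic operations and comparisons cost one, and a $b$-bit exp/log costs $\log_2 b$. For sufficiently small $\epsilon\le(nl)^{-8}$, performing one CDN cycle to accuracy $\epsilon$ has worst-case cost $\Theta(nl\log\log(1/\epsilon))$, whereas a GLMNET cycle costs $O(nl+l\log\log(1/\epsilon))$. If $\log(1/\epsilon)$ exceeds a fixed power of $nl$, the bound for CDN survives $o(nl)$ free and exact evaluations of arbitrary one-variable functions.

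We then consider arbitrary solvers. For sufficiently small $\epsilon\le l^{-4}$, finding an $\epsilon$-optimal model costs $\Omega(l\log\log(1/\epsilon))$ even with one feature. This is tight for bounded one-feature problems when $\log(1/\epsilon)\le\sqrt l$. In contrast, one-feature L2-loss SVM is solved exactly at cost $O(l)$. The main tool is a degree bound for approximating a sum of transcendental functions.

**Keywords:** L1 regularization, logistic regression, coordinate descent, lower bounds, algebraic complexity

## 1. Introduction

L1-regularized logistic regression is a standard way to obtain a sparse linear classifier. For instances $\boldsymbol x_i\in\mathbf R^n$ with labels $y_i=\pm1$, $i=1,\dots,l$, the training problem is

$$\min_{\boldsymbol w}\ f(\boldsymbol w)\equiv\|\boldsymbol w\|_1+L(\boldsymbol w),\qquad L(\boldsymbol w)\equiv C\sum_{i=1}^l\log(1+e^{-y_i\boldsymbol w^T\boldsymbol x_i}). \tag{1}$$

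Replacing the loss by $\max(0,1-y_i\boldsymbol w^T\boldsymbol x_i)^2$ gives L2-loss SVM.

Yuan et al. (2012) found that the coordinate descent (CD) method CDN (Yuan et al., 2010) often spends most of its time on exp/log operations. They therefore improved GLMNET (Friedman et al., 2010), which runs CD on a quadratic model and evaluates the loss only between outer iterations. Their counts are upper bounds for particular implementations. Other implementations are conceivable, because a CD step needs only two *sums* over the instances. For binary data, most exponentials can indeed be shared (Huang et al., 2010). Yuan et al. (2012, Section 6.5) tried the approximate exponential of Schraudolph (1999) without success, and Wang et al. (2025) modify the CD updates by Taylor expansion.

We ask whether any implementation of CDN can avoid this cost, and whether any solver can make the logistic loss as cheap as the L2 loss. At high accuracy, both answers are negative. Table 1 summarizes the results. Throughout,

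$$N\equiv\log_2(1/\epsilon)$$

is at least a sufficiently large constant.

| Task | Logistic: lower bound | Logistic: upper bound | L2 loss |
|---|---|---|---|
| One CDN cycle with unit steps | $\Omega(nl\log N)$ | $O(nl\log N)$ | $O(nl)$ |
| First cycle of a GLMNET iteration | $\Omega(l\log N)$ | $O(nl+l\log N)$ | $O(nl)$ |
| Solving a bounded problem, $n=1$ | $\Omega(l\log N)$ | $O(l\log N+N^2)$ | $O(l)$ |

Table 1: Worst-case cost in the model of Section 2.1. The first two rows assume $n\ge3$, $l\ge2$, and $\epsilon\le(nl)^{-8}$. The last assumes $\epsilon\le l^{-4}$.

Existing lower bounds for logistic regression, such as that of Ouyang and Squires (2019), count oracle calls. Our programs see all the data and need not be iterative. We know of no earlier unconditional bound for (1) in such a model that multiplies $l$ by a growing function of the accuracy.

In Section 2, we define the model and state lower bounds for summing losses. Section 3 applies them to CDN and GLMNET, and Section 4 to arbitrary solvers. In Section 5, we show how a quadratically convergent method can obtain all its exponentials at nearly the cost of its last iteration. Section 6 discusses the limits of the results. The bounds for sums are proved in the appendices.

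## 2. The Cost of Summing Losses

### 2.1 Programs and Their Cost

A *program* is a finite deterministic computation tree on real inputs. It may depend on $n$, $l$, and $\epsilon$, and may contain arbitrary real constants. It has the following operations.

- An affine combination of available values with constant coefficients is free.
- A multiplication, division, or square root costs one.
- A *branch* costs one. It partitions $\mathbf R$ into at most $S$ intervals and continues according to the interval containing an available value. Comparisons have $S=3$, while larger $S$ allows table lookups.
- A *$b$-bit library call*, $b\ge2$, costs $\log_2b$. It returns $e^z$, for $|z|\le b$, with relative error at most $2^{-b}$, or $\log z$, for $2^{-b}\le z\le2^b$, with absolute error at most $2^{-b}$.

The program must be well defined and correct for all library answers meeting this specification. Its cost is the largest cost of a path. For inputs of length $m$, we always assume

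$$S=3\quad\text{or}\quad\log S\cdot\log(2m)=O(\sqrt N). \tag{2}$$

Some restriction is necessary, since a table with about $1/\epsilon$ entries evaluates the loss by one lookup.

The price of a library call reflects its amortized arithmetic cost. A polynomial of degree $d\ge2$ can be evaluated at $l$ points at cost

$$O((l+d)\log d) \tag{3}$$

(Strassen, 1973; Bürgisser et al., 1997, Chapter 3), and a Taylor polynomial of degree $O(b)$ implements a $b$-bit exponential. Free linear operations strengthen our lower bounds. If they are counted, fast polynomial arithmetic incurs another factor $O(\log d)$ in (3).

### 2.2 Lower Bounds for Sums

Let $\tau(t)\equiv1/(1+e^{-t})$ and $I\equiv[1/2,1]$. We consider

$$F(\boldsymbol t)\equiv\sum_{i=1}^mg(t_i),\quad\boldsymbol t\in I^m,\qquad g(t)\in\{\tau(-t),\ t\tau(-t),\ \log(1+e^{-t}),\ e^t\}. \tag{4}$$

An *$\epsilon$-verifier* is a program with input $(\boldsymbol t,v)\in I^m\times\mathbf R$ that accepts if $v=F(\boldsymbol t)$ and rejects if $|v-F(\boldsymbol t)|>\epsilon$.

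**Theorem 1.** *Every $\epsilon$-verifier, and every program computing $F$ within $\epsilon$, has cost $\Omega(m\log N)$.*

For $S=3$, no relation between $m$ and $\epsilon$ is required.

One may prefer to regard exp/log as exact. We define an *exact call* as the evaluation of an arbitrary function $\mathbf R\to\mathbf R$, which may differ from call to call.

**Theorem 2.** *There is a constant $a$ for which the following holds whenever $N\ge m^a$. Suppose a program computes $F$ within $\epsilon$ by at most $r$ exact calls, together with arithmetic operations and comparisons of cost at most $T$. Then*

$$T+r\log N=\Omega(m\log N).$$

The idea behind Theorem 1 is that an algebraic curve of degree $O(D)$ can cross the graph of $g'$ about $D^2$ times. Subtracting the integral of such a curve from every term of $F$ gives about $(D^2/2)^m$ local minima. They persist in any accurate approximation of $F$. On the other hand, Bézout's inequality allows a program of cost $T$ only $2^{O(T+m)}D^m$ such minima. We can take $D$ to be a power of $N$. Appendices A and B give the proof, and Appendix C proves Theorem 2.

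### 2.3 Relation to Earlier Lower Bounds

For a single exponential, the known bounds are $\Omega(\log N)$ and $O(\log^2N)$ arithmetic operations (Borwein and Borwein, 1988; Ahrendt, 1999). Renegar (1987) proved an $\Omega(\log N)$ bound for root finding by computation trees. These results do not prevent the work from being shared among $m$ terms.

Bounds that multiply by $m$ come from the degree method of Strassen (1973). In particular, Baur and Strassen (1983) showed that computing $\sum_it_i^d$ exactly costs $\Omega(m\log d)$. Their proof differentiates the program, and Saha et al. (2026) extend this differentiation to circuits with exp/log gates. It does not apply directly here, because an accurate program may have piecewise constant output. We count critical points instead, following Milnor (1964) and Ben-Or (1983). Cucker and Grigoriev (1999) treat approximation of piecewise polynomial functions. Grigoriev and Vorobjov (1994) allow exact transcendental gates and bound the cost of membership in polyhedra.

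Auxiliary curves with high contact come from transcendence theory (Hermite, 1873); see also Bombieri and Pila (1989). Our contribution is to use them as test functions for the degree method.

## 3. CDN Cannot Share Its Loss Computation

### 3.1 CDN and GLMNET Cycles

With $\tau_i\equiv\tau(y_i\boldsymbol w^T\boldsymbol x_i)$, we have

$$\nabla_jL=-C\sum_i(1-\tau_i)y_ix_{ij},\qquad\nabla^2_{jj}L=C\sum_i\tau_i(1-\tau_i)x_{ij}^2. \tag{5}$$

For $j=1,\dots,n$, a CDN cycle with unit steps adds to $w_j$ the minimizer $d$ of $\nabla_jL\,d+\frac12\nabla^2_{jj}L\,d^2+|w_j+d|$. We need two cases of the solution:

$$d=\begin{cases}-(\nabla_jL+1)/\nabla^2_{jj}L&\text{if this gives }w_j+d>0,\\-w_j&\text{if }|\nabla_jL-w_j\nabla^2_{jj}L|<1.\end{cases} \tag{6}$$

The line search of CDN accepts the unit step if

$$f(\boldsymbol w+d\boldsymbol e_j)-f(\boldsymbol w)\le\sigma(\nabla_jL\,d+|w_j+d|-|w_j|), \tag{7}$$

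where Yuan et al. (2012) use $\sigma=0.01$. GLMNET computes the $\tau_i$ once and runs CD on the resulting quadratic model. We allow a constant $\nu\in[0,1]$ to be added to the diagonal of its Hessian, as in newGLMNET.

Given the data, $C$, and $\boldsymbol w$, a program performs a cycle *to accuracy $\epsilon$* if its output is within $\epsilon$, coordinatewise, of the result of a perturbed cycle. In a perturbed cycle, each evaluated $\tau_i$ may be replaced by any number in $(0,1)$ within $\epsilon$ of it. The program need not follow the steps of the cycle.

**Theorem 3.** *Let $n\ge3$, $l\ge2$, and $\epsilon\le(nl)^{-8}$.*

1. *The optimal cost of a unit-step CDN cycle to accuracy $\epsilon$ is $\Theta(nl\log N)$. For the first cycle of a GLMNET iteration, it is $\Omega(l\log N)$ and $O(nl+l\log N)$.*
2. *If $N$ exceeds a sufficiently large fixed power of $nl$, every program of the kind in Theorem 2 for the CDN cycle has $T+r\log N=\Omega(nl\log N)$. For GLMNET, the same holds with $l$ in place of $nl$.*

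*The CDN lower bounds also hold for reproducing, within $\epsilon$, the exact cycle with line search and $\sigma\le1/3$.*

Letting $\epsilon\to0$ in part 2 shows that an exact implementation of CDN needs $\Omega(nl)$ calls, however much arithmetic it uses. Likewise, GLMNET needs $\Omega(l)$ for an outer iteration. Thus the dense-data exp/log counts behind Table 2 of Yuan et al. (2012) have the optimal order.

### 3.2 Proof of Theorem 3

For the upper bounds, maintain the margins $y_i\boldsymbol w^T\boldsymbol x_i$. To evaluate $\tau_i$, clip its argument to $[-N,N]$ and make an $(N+O(1))$-bit call. CDN does so $nl$ times and GLMNET $l$ times, and the remaining cost is $O(nl)$. If $l\ge N$, then (3) gives the same bounds without library calls.

For the lower bounds, let $p\equiv\lfloor(n-1)/2\rfloor$ and $\eta\equiv\sqrt\epsilon$. Given $t_{ih}\in I$ for $i<l$ and $h\le p$, we make one cycle reveal every

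$$F_h\equiv\sum_{i<l}\tau(-t_{ih})\in(0,l/2).$$

Put $t_{i,p+1}=0$, $C=1$, and all $y_i=1$. The data and starting point are as follows.

| Feature $j$ | $w_j$ | $x_{ij}$ for $i<l$ | $x_{lj}$ |
|---|---|---|---|
| $2h-1$, $h\le p$ | $1$ | $\eta$ | $2$ |
| $2h$, $h\le p$ | $2l$ | $(t_{ih}-t_{i,h+1})/(2l)$ | $0$ |
| $2p+1$ | $p$ | $-\eta$ | $-2$ |

If $n$ is even, the last feature and its weight are zero. All entries are affine in the $t_{ih}$, so constructing them is free.

**Even steps change the margins.** For $j=2h$, Equation (5) gives $|\nabla_jL|\le1/2$ and $0\le w_j\nabla_{jj}^2L\le1/8$ for any $\tau_i\in(0,1)$. By (6), the step sets $w_j$ exactly to zero.

**Odd steps reveal the sums.** Let $s_h$ be the total change of $w_1,w_3,\dots,w_{2h-1}$, with $s_0=0$. Just before step $j=2h-1$, the margins are

$$t_{ih}+\eta s_{h-1}\quad(i<l),\qquad 2s_{h-1}\quad(i=l).$$

Assume inductively that $|s_{h-1}|\le l\eta$, and note that $l\eta\le\epsilon^{3/8}$ is small. Since $2\tau(2s)-1=\tanh s$ and each perturbation is at most $\eta^2$,

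$$\nabla_jL+1=s_{h-1}-\eta F_h+O(l^2\eta^2),\qquad\nabla^2_{jj}L=1+O(l^2\eta^2).$$

The first case of (6) applies and gives

$$s_h=\eta F_h+O(l^2\eta^2). \tag{8}$$

The constants are absolute, so $|s_h|\le l\eta$ and the induction continues.

The output determines each $s_h$ within $p\epsilon$. By (8), an affine function of the output therefore equals $\sum_hF_h$ up to

$$O(pl^2\eta+p^2\eta)=O(\epsilon^{1/4})\le\epsilon^{1/5}.$$

This is a sum (4) with $m=(l-1)p=\Theta(nl)$ terms, so Theorems 1 and 2 give the CDN bounds. For GLMNET, the first step equals $\eta F_1/(1+\nu)+O(l^2\eta^2)$, and we use $m=l-1$.

**Line search.** It suffices to check (7) in the first $2p$ steps, since only these coordinates were used. At an even step, $f$ decreases by at least $w_j/2$, and (7) requires a decrease of at most $3\sigma w_j/2$. At an odd step, the curvature along the whole step is at most $1+l\eta^2/4$. Hence the change in $f$ is at most

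$$-\nabla^2_{jj}L\,d^2+\tfrac12(1+l\eta^2/4)d^2\le-\tfrac13\nabla^2_{jj}L\,d^2,$$

while the right side of (7) is $-\sigma\nabla^2_{jj}L\,d^2$. Both steps are accepted. ∎

## 4. A Lower Bound for Any Solver

A solver need not perform CD cycles or even evaluate the gradient. We now show that it must still pay for one accurate pass over the losses. Call (1) a *bounded one-feature problem* if $n=1$, all $|x_i|\le1$, $Cl\le1/\epsilon$, and some minimizer lies in $[-2,2]$.

**Theorem 4.** *Let $\epsilon\le l^{-4}$. Every program that finds $\hat w$ with $f(\hat w)-\min f\le\epsilon$ for all bounded one-feature problems has cost $\Omega(l\log N)$. Cost $O(l\log N+N^2)$ is attainable without library calls.*

Adding zero features extends the lower bound to every $n$.

### 4.1 Proof of the Lower Bound

We turn a solver into a verifier for $g(t)=t\tau(-t)$ and $m=l$. Since $1/6\le g\le1/3$ on $I$, first reject unless $v\in[l/6,l/3]$. Otherwise, solve the problem with $x_i=t_i$, $y_i=1$, and $C=1/v$. Accept if $|\hat w-1|\le\sqrt{32\epsilon}$.

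Here $3\le Cl\le6$. The function $f$ decreases for $w<0$, and $f'(2)>0$ because $s\tau(-s)<1/3$ for all $s>0$. Thus its minimizer $w^*$ lies in $[0,2)$. Moreover,

$$f'(1)=1-F(\boldsymbol t)/v,\qquad 1/16\le f''\le3/2\ \text{ on }(0,2].$$

If $v=F(\boldsymbol t)$, then $w^*=1$. Convexity and the lower bound on $f''$ force acceptance.

Conversely, if we accept, then $\hat w\in[0,2]$, so $|\hat w-w^*|\le\sqrt{32\epsilon}$. Hence $|w^*-1|\le2\sqrt{32\epsilon}<1$ and $f'(w^*)=0$. It follows that

$$|v-F(\boldsymbol t)|=v|f'(1)|\le6l\sqrt\epsilon\le\epsilon^{1/5}.$$

We have an $\epsilon^{1/5}$-verifier at constant extra cost, and Theorem 1 applies. ∎

### 4.2 A Matching Algorithm

The function $\tau$ is analytic for $|t|<\pi$. Therefore, a Taylor polynomial $\sum_{k\le d}c_kt^k$ with $d=O(N)$ is within $\epsilon^2/8$ of $-\tau(-t)$ on $[-2,2]$. With $p_k\equiv\sum_i(y_ix_i)^k$,

$$\Big|L'(w)-C\sum_{k\le d}c_kp_{k+1}w^k\Big|\le\epsilon/8\qquad(|w|\le2).$$

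We obtain the power sums by the classical product tree. Compute $\prod_i(1-y_ix_iz)$ modulo $z^{d+2}$ by balanced multiplication. A product of two degree-$k$ polynomials costs $2k+1$ by evaluation and interpolation, so the tree costs $O(l\log d)$. Newton's identities then give $p_1,\dots,p_{d+1}$ at cost $O(d^2)$.

Now bisect $[-2,2]$. At each midpoint, a subgradient of $f$ is estimated within $\epsilon/8$ at cost $O(d)$. If the estimate has absolute value at most $\epsilon/8$, the midpoint is $\epsilon$-optimal. Otherwise, its sign identifies a half containing a minimizer. Since $f$ is $(1+Cl)$-Lipschitz, $O(N)$ steps suffice. ∎

### 4.3 Comparison with a Cheap Loss Function

For L2-loss SVM with one feature, $f$ is convex and piecewise quadratic with at most $l+1$ breakpoints. The standard median search (e.g., Brucker, 1984) solves it exactly at cost $O(l)$. Each round tests the median remaining breakpoint and merges the terms whose quadratic piece is then known. Theorem 4 thus separates the two losses for all solvers in our model. Already at $\epsilon=l^{-4}$, the costs are $\Theta(l\log\log l)$ and $O(l)$.

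## 5. Reducing the Cost of Exponentials in a Newton-type Method

With the exact Hessian, exact sub-problem solutions, and a strictly convex loss term, newGLMNET converges quadratically near the solution (Yuan et al., 2012). This phase has $K\approx\log_2N$ iterations. Computing the exponentials afresh costs $\Theta(lK^2)$, even if the precision is doubled from one iteration to the next. Most of this cost can be removed.

**Theorem 5.** *Let $K\ge2$ and $l\ge2^K$. Suppose the values $\boldsymbol x_i^T\boldsymbol w^k$ are revealed successively for $k=0,\dots,K$. Assume $|\boldsymbol x_i^T\boldsymbol w^0|\le2^K$ and, for an unknown $\boldsymbol w^*$,*

$$|\boldsymbol x_i^T(\boldsymbol w^k-\boldsymbol w^*)|\le2^{-2^k-1}\quad\text{for all }i,k.$$

*Then all $e^{\boldsymbol x_i^T\boldsymbol w^k}$ can be delivered at stage $k$ with relative error at most $2^{-2^{k+3}}$, at total cost $O(lK\log K)$.*

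**Proof.** We combine the splitting of an exponential into factors with small arguments (Brent, 1976) with the indexing of Fenwick (1994). At stage zero, use $b_0=2^{K+4}$ bits. For $k\ge1$, let $\lambda(k)$ be the largest power of two dividing $k$, and set

$$j=k-\lambda(k),\qquad b_k=2^{\min(k+\lambda(k),K)+4}.$$

Multiply the stored value from stage $j$ by the degree-$(b_k/2^j)$ Taylor polynomial of $e^z$ at $z=\boldsymbol x_i^T(\boldsymbol w^k-\boldsymbol w^j)$. Since $|z|\le2^{-2^j}$, this factor has relative error at most $2^{-b_k}$.

The value at stage $k$ is a product of at most $k+1$ factors. Their indices $j$ arise by deleting low binary digits of $k$, so $j=0$ or $j+\lambda(j)>k$. Each factor thus has $b_j\ge2^{k+4}$, which gives the claimed accuracy.

The degree at stage $k$ is at most $\min(2^{2\lambda(k)+4},16l)$. By (3), the stage costs $O(l\lambda(k))$. Stage zero costs $O(lK)$, and $\sum_{k=1}^K\lambda(k)\le K(1+\log_2K)$. ∎

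For $S=3$, large $K$, and $l\le2^{2^K}$, this task costs $\Omega(lK)$. To see this, take a constant sequence, sum the final outputs, and apply Theorem 1 with $g(t)=e^t$. In that range, the schedule is optimal up to a factor $O(\log K)$.

## 6. Discussions and Conclusions

At high accuracy, CDN must in the worst case pay for a constant fraction of its $nl$ loss evaluations, and every solver must pay for order $l$. This gives an implementation-independent basis for the distinction between cheap and expensive losses made by Yuan et al. (2012).

The results are asymptotic, and our constants are too weak to predict running times in double precision. They concern deterministic programs and worst-case real data. Theorem 3 treats one cycle from a given point and does not compare the numbers of cycles.

We leave open whether Theorem 2 holds without the condition $N\ge m^a$, and whether the factor $\log K$ in Theorem 5 is necessary.

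## Appendix A. An Algebraic Function that Oscillates Around the Loss

Let $D$ be a sufficiently large even integer, and put

$$s=D^2-1,\qquad H=2^{D^5},\qquad\delta=H^{-10},\qquad M=D^2/2-2.$$

We repeatedly bound quantities of size $2^{O(D^4\log D)}$ by $H$. In the appendices, $x$ and $y$ denote real variables unrelated to the training data.

**Lemma 6.** *For any distinct $x_1,\dots,x_s\in(-\delta,\delta)$, there are a polynomial $P(x,y)$ of degree less than $D$ in each variable and an analytic function $Y$ on $(-\delta,\delta)$ such that $P(x,Y(x))=0$, $\partial_yP(x,Y(x))\ne0$, $|Y(x)-e^x|\le\delta$, and*

$$Y(x)-e^x=\kappa(x)\prod_{j=1}^s(x-x_j),\qquad H^{-3}\le\kappa(x)\le H^2.$$

**Proof.** For polynomials of these degrees, let $\|P\|$ be the sum of the absolute coefficients, and let $E_P(x)=P(x,e^x)$. The map

$$W:P\mapsto(E_P(0),E_P'(0),\dots,E_P^{(s)}(0))$$

is invertible, because the functions $x^je^{kx}$, $0\le j,k<D$, form a basis of solutions of a linear differential equation of order $D^2$ with constant coefficients. Its matrix has integer entries of size at most $D^{2D^2}$. By Cramer's rule,

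$$|\det W|\le H,\qquad\|W^{-1}\boldsymbol b\|\le H\|\boldsymbol b\|_\infty.$$

On $|x|\le1$ and $|y|\le2$, the derivatives of $E_P$ up to order $s+1$ and those of $P$ up to order two are bounded by $H\|P\|$.

*Coinciding nodes.* Let $P_0=W^{-1}(0,\dots,0,1)=\sum_kp_k(x)y^k$. We claim that

$$-H^2\le\partial_yP_0(0,1)\le-1/H. \tag{9}$$

With $Z(z)=\prod_{k=0}^{D-1}(z-k)^D$, Hermite's formula is

$$E_{P_0}(x)=\frac1{2\pi\mathrm i}\oint\frac{e^{xz}}{Z(z)}\,dz,$$

where the contour surrounds all the poles. Indeed, the residues have the required form, and a large contour gives the required derivatives at zero. Thus $p_k(0)$ is the residue of $1/Z$ at $k$.

Fix $1\le j<D$ and put $c_k=j-\frac12-k$. Integrating along $\operatorname{Re}z=j-\frac12$ gives

$$\sum_{k<j}p_k(0)=\Big(\prod_kc_k^{-D}\Big)\frac1{2\pi}\int_{-\infty}^{\infty}\prod_k(1+\mathrm i\omega/c_k)^{-D}\,d\omega.$$

The first factor is positive because $D$ is even. By Fourier inversion, the rest is the density at zero of $-\sum_k\Gamma_k/c_k$, where the $\Gamma_k$ are independent Gamma variables of shape $D$ (cf. Schoenberg, 1951). Both signs occur among the $c_k$. This variable is therefore a difference of two independent variables with densities positive on $(0,\infty)$, and its density at zero is positive. Since $\sum_kp_k(0)=0$,

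$$\partial_yP_0(0,1)=\sum_kkp_k(0)=-\sum_{j=1}^{D-1}\sum_{k<j}p_k(0)<0.$$

This number is an integer multiple of $1/\det W$, and $\|P_0\|\le H$. Hence (9) holds.

*Distinct nodes.* Define $\tilde W$ by replacing $E_P^{(i)}(0)$, for $i<s$, with $i!$ times the divided difference $E_P[x_1,\dots,x_{i+1}]$. The mean value theorem for divided differences gives $\|(\tilde W-W)P\|_\infty\le H\delta\|P\|$. Hence $\tilde W$ has an inverse of norm at most $2H$. The polynomial $P=\tilde W^{-1}(0,\dots,0,1)$ satisfies

$$\|P\|\le2H,\qquad\|P-P_0\|\le2H^3\delta.$$

Now $E_P$ vanishes at all the nodes, and $|E_P^{(s)}-1|\le2H^2\delta\le1/2$ on $(-\delta,\delta)$. Therefore,

$$E_P(x)=\frac{\theta(x)}{s!}\prod_j(x-x_j),\qquad\tfrac12\le\theta(x)\le\tfrac32. \tag{10}$$

On $|x|\le\delta$ and $|y-1|\le3\delta$, the value $\partial_yP(x,y)$ differs from $\partial_yP_0(0,1)$ by at most $6H^4\delta$. By (9), it lies in $[-2H^2,-1/(2H)]$. Equation (10) gives $|E_P(x)|<\delta/(2H)$, so $P(x,\cdot)$ has a unique zero $Y(x)$ within $\delta$ of $e^x$. This zero is analytic by the implicit function theorem.

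Finally, $Y(x)-e^x=E_P(x)/|\partial_yP(x,\zeta)|$ for an intermediate $\zeta$. Together with (10), this gives the bounds on $\kappa$. ∎

Each $g$ in (4) satisfies $g'(t)=G(t,e^t)$ with $G=A(t,y)/(1+y)^2$. The four polynomials $A$ are

$$-y,\qquad1+y-ty,\qquad-(1+y),\qquad y(1+y)^2.$$

The corresponding derivatives $\partial_yG$ are

$$\frac{y-1}{(1+y)^3},\qquad\frac{t(y-1)-1-y}{(1+y)^3},\qquad\frac1{(1+y)^2},\qquad1.$$

Each has constant sign and is bounded away from zero and infinity near $\{(t,e^t):t\in I\}$.

**Lemma 7.** *Let $a\in I$, $0<h\le\delta/D^2$, and $\mu=H^{-5}h^{D^2}$. There is a function $Y$ as in Lemma 6 with the following property. Let $\alpha'(t)=G(t,e^aY(t-a))$ and $\phi=g-\alpha$. For every center $c=a+qh$, $q=0,\dots,M-1$:*

1. *$c$ minimizes $\phi$ on $[c-h/2,c+h/2]$;*
2. *$\phi(c\pm h/2)\ge\phi(c)+\mu$;*
3. *$\phi(t)\le\phi(c)+\rho H^9\mu$ whenever $|t-c|\le\rho h$ and $\rho\le1/2$.*

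**Proof.** Use the nodes $jh/2$, with either $-1\le j\le s-2$ or $-2\le j\le s-3$. Lemma 6 and the mean value theorem give

$$\phi'(a+x)=\pm\tilde\kappa(x)\prod_j(x-jh/2),\qquad H^{-4}\le\tilde\kappa\le H^3,$$

where the sign depends only on $g$. Just to the right of $x=qh$, the product has a sign independent of $q$, and this sign is opposite for the two node sets. Choose the set that makes $\phi'$ positive there. This proves part 1.

At distances between $h/8$ and $3h/8$ from a center, every factor has absolute value at least $h/8$. The rise on either side is thus at least $(h/4)H^{-4}(h/8)^s\ge\mu$, which is part 2. For part 3, the rise is at most $\rho hH^3(D^2h)^s\le\rho H^9\mu$. ∎

## Appendix B. Proof of Theorem 1

We prove a statement about systems of constraints, which will also be used in Appendix C. A *system of size $T$* has variables $\boldsymbol z=(\boldsymbol t,v,\boldsymbol u)$, with $\boldsymbol t\in\mathbf R^m$, $v\in\mathbf R$, and at most $T$ auxiliary variables $\boldsymbol u$. It consists of the following constraints.

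- At most $T$ conditions, each requiring an affine function of $\boldsymbol z$ to lie in an interval.
- Equations $E_j(\boldsymbol z)=0$ of degrees at most $d_j$, where $d_j\ge2$ and $\sum_j\log_2d_j\le T$. Each $E_j$ either has degree at most two or equals $\ell_j(\boldsymbol z)-\psi_j(\tilde\ell_j(\boldsymbol z))$, with $\ell_j,\tilde\ell_j$ affine and $\psi_j$ a univariate polynomial.

**Proposition 8.** *Assume (2), and let $Q\subseteq I^m$ be an axis-parallel closed cube of side $\gamma\ge2^{-\sqrt N}$. Suppose a family of at most $S^T$ systems of size $T$ has two properties:*

- *for each $\boldsymbol t\in Q$, some system has a solution $(\boldsymbol t,F(\boldsymbol t),\boldsymbol u)$;*
- *every solution with $\boldsymbol t\in Q$ satisfies $|v-F(\boldsymbol t)|\le\epsilon$.*

*Then $T=\Omega(m\log N)$.*

**Proof.** Let $D$ be the largest even integer not exceeding $N^{1/16}$, and use the notation of Appendix A. Put

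$$J=\lfloor\log_2S\rfloor,\qquad R'=4mH^9,\qquad R=MR'.$$

*Step 1: one system has solutions near many grid points.* With $\boldsymbol a^0$ the center of $Q$, consider the points

$$\boldsymbol a^0+\frac{M\gamma\delta}{D^2}\sum_{j=1}^JR^{-j}\boldsymbol k^j,\qquad\boldsymbol k^j\in\{0,\dots,R-1\}^m.$$

Assign each point to a system given by the first property. Some system receives at least $R^{mJ}S^{-T}$ points. Fix it, and let $n_j$ count the distinct prefixes $(\boldsymbol k^1,\dots,\boldsymbol k^j)$ of its points.

Since $n_0=1$ and $S\le4^J$, there is a $j<J$ with $n_{j+1}/n_j\ge R^m4^{-T}$. Some prefix of length $j$ therefore has at least $R^m4^{-T}$ continuations $\boldsymbol k^{j+1}$. Write them as $R'\boldsymbol q+\boldsymbol r$, with $0\le q_i<M$ and $0\le r_i<R'$, and fix the most frequent $\boldsymbol r$.

We obtain a vector $\boldsymbol a$, the spacing $h=\gamma\delta D^{-2}R^{-j}$, and at least $M^m4^{-T}$ indices $\boldsymbol q$. For each of them, the system has a solution $\boldsymbol z^{\boldsymbol q}$ with

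$$v=F(\boldsymbol t),\qquad\|\boldsymbol t-\boldsymbol a-h\boldsymbol q\|_\infty\le h/R'. \tag{11}$$

The cubes $B_{\boldsymbol q}$ with center $\boldsymbol a+h\boldsymbol q$ and side $h$ lie in $Q$ and have disjoint interiors.

Assumption (2) gives $(J-1)\log R=O(D^5\sqrt N)$. Thus $\mu=H^{-5}h^{D^2}$ satisfies

$$\log_2(1/\mu)=O(D^7\sqrt N)=O(N^{15/16}),$$

and so $\mu\ge2\epsilon$.

*Step 2: each of these cubes contains a local minimum.* Apply Lemma 7 at each $a_i$ to obtain $P_i$, $Y_i$, $\alpha_i$, and $\phi_i$. On the open set where all $|t_i-a_i|<\delta$, define

$$\Psi_0(\boldsymbol z)=v-\sum_i\alpha_i(t_i)=v-F(\boldsymbol t)+\sum_i\phi_i(t_i).$$

Let $\Phi_{\boldsymbol q}=\sum_i\phi_i(a_i+hq_i)$. By (11) and part 3 of Lemma 7,

$$\Psi_0(\boldsymbol z^{\boldsymbol q})\le\Phi_{\boldsymbol q}+\mu/4.$$

By parts 1 and 2, every solution with $\boldsymbol t\in\partial B_{\boldsymbol q}$ has

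$$\Psi_0(\boldsymbol z)\ge\Phi_{\boldsymbol q}+\mu-\epsilon>\Psi_0(\boldsymbol z^{\boldsymbol q}). \tag{12}$$

Shrink each interval of the system to a compact interval containing the values at all the $\boldsymbol z^{\boldsymbol q}$. Also restrict $\boldsymbol z$ to a compact box containing these points. The linear conditions now define a polytope $\Pi$ by at most $2p+2T$ inequalities, where $p\le m+1+T$ is the number of variables. Set

$$\Psi(\boldsymbol z)=\Psi_0(\boldsymbol z)+\lambda\sum_jE_j(\boldsymbol z)^2+\boldsymbol c^T\boldsymbol z.$$

By (12), $\sum_jE_j^2$ is positive on the compact set

$$\{\boldsymbol z\in\Pi:\boldsymbol t\in\partial B_{\boldsymbol q},\ \Psi_0(\boldsymbol z)\le\Psi_0(\boldsymbol z^{\boldsymbol q})\}.$$

Choose $\lambda$ large and then $\boldsymbol c$ small. For all the finitely many $\boldsymbol q$, we get $\Psi(\boldsymbol z)>\Psi(\boldsymbol z^{\boldsymbol q})$ whenever $\boldsymbol z\in\Pi$ and $\boldsymbol t\in\partial B_{\boldsymbol q}$. Hence $\Psi$ has a local minimum on $\Pi$ with $\boldsymbol t$ in the interior of $B_{\boldsymbol q}$. This gives at least $M^m4^{-T}$ distinct local minima.

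*Step 3: counting the minima.* Each minimum lies in the relative interior of a face of $\Pi$ and is a critical point on the affine hull of that face. There are at most $4^{p+T}$ faces, and a vertex contributes at most one minimum. Apply Sard's theorem to the gradient on each affine hull of positive dimension. It lets us choose the small vector $\boldsymbol c$ so that all these critical points are nondegenerate.

Fix such a hull, parametrized by coordinates $\boldsymbol\zeta$. Introduce variables $y_i,\beta_i,e_j,b_j$ through

$$P_i(t_i-a_i,y_i)=0,\qquad\beta_i(1+e^{a_i}y_i)^2=A(t_i,e^{a_i}y_i),$$

$$e_j=E_j(\boldsymbol z),\qquad b_j=\psi_j'(\tilde\ell_j(\boldsymbol z)),$$

where $b_j$ is used only for equations of the second type. At $y_i=Y_i(t_i-a_i)$, we have $\beta_i=\alpha_i'(t_i)$. In these variables,

$$\nabla\Psi=\nabla v-\sum_i\beta_i\nabla t_i+2\lambda\sum_je_j\nabla E_j+\boldsymbol c$$

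has degree at most two, because $\nabla E_j$ is either affine in $\boldsymbol z$ or equal to $\nabla\ell_j-b_j\nabla\tilde\ell_j$. Setting its components along the hull to zero completes a square polynomial system.

Each critical point gives a nonsingular solution of this system. Indeed, the Jacobian block of the new variables is triangular with nonzero diagonal, since $\partial_yP_i\ne0$ and $1+e^{a_i}y_i>0$. Its Schur complement is the Hessian of $\Psi$ in $\boldsymbol\zeta$.

Bézout's inequality bounds the number of nonsingular solutions of a square system by the product of the degrees. Here that product is at most

$$2^p(2D)^m3^m\prod_jd_j^2\le2^p(6D)^m4^T.$$

Consequently,

$$M^m4^{-T}\le4^{p+T}\,2^p\,(6D)^m\,4^T.$$

Using $M\ge D^2/4$ and $p\le2m+T$, we get $9T\ge m\log_2(D/1536)=\Omega(m\log N)$. ∎

**Proof of Theorem 1.** Consider a verifier of cost $T$. We first fix admissible answers for its library calls. For a $b$-bit exponential, use a Taylor polynomial of degree $O(b)$. For a logarithm, take $k=\lceil\log_2b\rceil+1$ square roots, which brings the argument within $1/2$ of one. Then apply a Taylor polynomial of degree $O(b)$ and multiply by $2^k$. The verifier remains correct.

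Each accepting path now gives a system of size $O(T)$. A product is one quadratic equation. A quotient $a/b$ is described by $ub=1$ and $u'=au$, and a square root by $u^2=a$ and $u\ge0$. A branch gives an interval condition. A library call contributes size $O(\log b)$.

By induction along the path, the solutions with $\boldsymbol t\in I^m$ are exactly the runs following that path. There are at most $S^T$ paths, so Proposition 8 applies with $Q=I^m$.

Finally, a program computing $F$ within $\epsilon$ gives a $2\epsilon$-verifier: accept if its output is within $\epsilon$ of $v$. ∎

## Appendix C. Proof of Theorem 2

We make the argument of each exact call constant, at the price of one input coordinate. All cubes below are closed and axis-parallel. Say that a set has *degree at most $d$* if it is a Boolean combination of sign conditions on polynomials whose degrees sum to at most $d$, where $d\ge1$. We use three standard facts.

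- **(F1)** The real zero set of a degree-$d$ polynomial in $k$ variables has at most $(2d)^k$ connected components (Milnor, 1964).
- **(F2)** Consider a set defined by $O(U)$ equations and inequalities of degree at most two in $O(U)$ variables. Its image under an affine map to $\mathbf R^{O(U)}$ has degree at most $2^{U^{O(1)}}$. This is quantifier elimination for one block (Basu et al., 2006, Chapter 14).
- **(F3)** If $\Gamma\subseteq\mathbf R^k\times\mathbf R$ has degree at most $d$, there is a nonzero polynomial $\Delta$ on $\mathbf R^k$ of degree $O(d^2)$ with the following property. Over any cube where $\Delta$ has no zero, $\Gamma$ is a finite union of graphs of continuous functions on that cube and of bands, possibly unbounded, delimited by such graphs.

Fact (F3) is one step of cylindrical decomposition (Basu et al., 2006, Chapter 5). To obtain $\Delta$, take the square-free part of the product of the nonzero defining polynomials. Then multiply its leading coefficient and discriminant in the last variable.

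**Lemma 9.** *If a set $V\subseteq\mathbf R^k$ of degree at most $d$ occupies a fraction at least $\theta>0$ of a cube $Q$, then $V\cap Q$ contains a cube of relative side $\rho=\theta/(2(16d)^k)$.*

**Proof.** Scale $Q$ to unit side, and let $P$ be the product of the nonzero defining polynomials. Take a grid of mesh $\rho$, shifted so that $P$ vanishes at no vertex.

If a cell meets $\{P=0\}$, choose a face of smallest dimension $j\ge1$ that does so. The relative interior of this face contains a whole connected component of the zero set in the face's affine hull. At most $\binom kj(2/\rho)^{k-j}$ grid flats of dimension $j$ meet $Q$, and each face belongs to at most $2^k$ cells. By (F1), the cells inside $Q$ that meet $\{P=0\}$ have total volume at most $(16d)^k\rho$.

Cells not contained in $Q$ cover at most $2k\rho$ of it. These two volumes sum to less than $\theta$. Hence some cell inside $Q$ meets $V$ and avoids $\{P=0\}$. All signs are constant on this cell, so it lies in $V$. ∎

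**Proof of Theorem 2.** We may assume $r\le m/2$ and $T\le m\log N$, as otherwise there is nothing to prove. Put $U=m+T+r+1$.

We walk down the tree while maintaining a system that describes a set of runs reaching the current node. It has $O(U)$ variables and conditions, all of degree at most two, and it includes $\boldsymbol t\in I^m$. We also maintain an index set $\mathcal A$ and a cube $Q\subseteq I^{\mathcal A}$ such that every point of $Q$ is the projection $\boldsymbol t_{\mathcal A}$ of a solution. Initially, $\mathcal A=\{1,\dots,m\}$ and $Q=I^m$.

An arithmetic operation adds its defining conditions and leaves $Q$ unchanged. At a comparison, the projection of one of the three outcomes covers at least one third of $Q$. We choose that outcome and shrink $Q$ by (F2) and Lemma 9.

At an exact call $u=\psi(\ell(\boldsymbol z))$, let $k=|\mathcal A|\ge2$. Let $\Gamma$ be the set of pairs $(\boldsymbol t_{\mathcal A},\ell(\boldsymbol z))$ arising from solutions. Apply (F2) and (F3) to $\Gamma$, and Lemma 9 to $\{\Delta\ne0\}$. Since the projection of $\Gamma$ covers $Q$, we obtain a subcube $Q'$ over which $\Gamma$ contains the graph of a continuous function $\chi$.

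Let $c$ be a median of $\chi$ under the uniform distribution on $Q'$. Choose two independent uniform points of $Q'$, and join them by changing one coordinate at a time. With probability at least $1/4$, $\chi\le c$ at the first point and $\chi\ge c$ at the second. In that case, the path meets $\{\chi=c\}$.

For some $i\in\mathcal A$, the segment in direction $i$ therefore meets this level set with probability at least $1/(4k)$. The other coordinates of that segment are uniformly distributed. Hence the projection of the level set along coordinate $i$ covers at least a fraction $1/(4k)$ of the corresponding face of $Q'$.

Add the linear conditions $\ell(\boldsymbol z)=c$ and $u=\psi(c)$, and remove $i$ from $\mathcal A$. Fact (F2) and Lemma 9 give a new cube with the required property.

Each step shrinks the side by a factor of at most $2^{U^{O(1)}}$, and there are at most $U$ steps. At the leaf, we have $|\mathcal A|\ge m/2$, and $Q$ has side at least $2^{-U^{c_1}}$ for an absolute constant $c_1$. Take $a=4c_1$. Since $U=O(m\log N)$ and $N\ge m^a$, we have $U^{c_1}\le\sqrt{N-2}$.

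Let $\hat F(\boldsymbol z)$ be the output, which is affine in $\boldsymbol z$. Choose a Taylor polynomial $\tilde g$ of degree $O(N)$ within $\epsilon/m$ of $g$ on $I$. Add a variable $v$, new variables $\tilde u_i=\tilde g(t_i)$ for $i\notin\mathcal A$, and the condition

$$\Big|v-\hat F(\boldsymbol z)+\sum_{i\notin\mathcal A}\tilde u_i\Big|\le2\epsilon.$$

Regard the $t_i$ with $i\notin\mathcal A$ as auxiliary variables. The resulting system has size $O(m+T+r\log N)$. For every $\boldsymbol t_{\mathcal A}\in Q$, it has a solution with $v=\sum_{i\in\mathcal A}g(t_i)$. Moreover, every solution has $v$ within $4\epsilon$ of this sum.

Proposition 8, with $S=3$ and accuracy $4\epsilon$, gives $m+T+r\log N=\Omega(m\log N)$. The term $m$ on the left is absorbed because $N$ is sufficiently large. ∎
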